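# Exact Line Search Can Disable Adaptive Restart in Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated Riemannian gradient method with exact line search and adaptive restart (NARG+R) was proposed for low-rank matrix estimation with the local rate $1-2/\sqrt{3\kappa+1}$, where $\kappa$ is the condition number on the tangent space. This paper shows that the method has no accelerated local rate in general. For every sufficiently large $\kappa$, we construct nonempty open sets of problems and initial points, with condition number arbitrarily close to $\kappa$ and arbitrarily small initial error, on which the loss decreases at every step and no restart ever occurs. The rate on these sets is arbitrarily close to an explicit number $\rho_\circ=1-\frac{2}{3\kappa}+O(\kappa^{-2})$, about three times slower than gradient descent with the same line search. The examples include quadratics in five variables, rank-one completion of $5\times5$ matrices, and matrix sensing with spectral initialization. The cause is the line search, which turns a spiral around the solution into an attractor. The open sets are specially constructed, and we make no claim about typical random instances.

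## 1 Introduction

Matrix completion (MC) and matrix sensing (MS) ask for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r$, given linear measurements $y=\mathcal A(X_\star)\in\mathbb R^m$. A common formulation is
$$\min_X\ f(X):=\tfrac12\|\mathcal A(X)-y\|_2^2\quad\text{s.t.}\quad \operatorname{rank}(X)=r. \tag{1}$$
Riemannian gradient descent (RGrad) solves (1) with cheap iterations and a closed-form line search on the tangent space [15, 16]. Its local behaviour depends on the condition number $\kappa$ of $\mathcal A^*\mathcal A$ on the tangent space at $X_\star$, and its local rate is at most $(\kappa-1)/(\kappa+1)$.

Nesterov's momentum [11], with the best constant parameters, improves this rate to $\rho_{\sf opt}=1-2/\sqrt{3\kappa+1}$ [7, 8]. These parameters depend on unknown eigenvalues. Li, Peng, Pan and Zhao [8] avoid this dependence by taking the stepsize from an exact line search at the extrapolated point, and the momentum from the adaptive restart scheme of O'Donoghue and Candès [12]. They state that the resulting algorithm, NARG+R, still has the local rate $\rho_{\sf opt}$ [8, Corollary 2], and they support this with experiments.

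The existing theory of gradient restart mostly concerns constant stepsizes. Moursi, Pavlovic and Vavasis [10] analyze it in one dimension. Bao, Chen, Li and Shen [3] prove linear convergence under strong convexity, and they show that on quadratics the continuous model of [14] always restarts. On the negative side, Hinder and Lubin [6] give a non-quadratic function on which restart performs poorly away from the minimizer.

The closest result to ours is due to Bao, Chen, Li and Sun [4]. They construct a strongly convex function and an initial point for which the constant-stepsize method never restarts. Their trajectory is a planar spiral formed from both fundamental solutions of the scalar recurrence, and we use the same type of trajectory. A run from rest on a quadratic excites only one of these solutions, so they add a non-quadratic term that is calibrated to the initial point. Planar cycles and spirals also underlie the non-quadratic lower bounds for constant momentum in [5, 13].

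These examples do not decide the local rate of NARG+R, because (1) is quadratic to leading order near $X_\star$. On a quadratic, the slowest mode is expected to dominate, overshoot and trigger a restart. We show that exact line search can prevent this forever.

The contributions are the following.

1. For large $\kappa$, we prove that exact line search makes a spiral *attracting*. Two modes with close but distinct eigenvalues then stay about a quarter period apart for all time, and the restart test never detects their oscillation.
2. We show that on a quadratic, six steps of the method can lead from rest to this spiral.
3. We obtain *open sets* of quadratic, MC and MS problems, of size independent of $\kappa$, on which NARG+R never restarts and has a rate arbitrarily close to
$$\rho_\circ=\frac{\kappa-1+\sqrt{(\kappa-1)(9\kappa-1)}}{4\kappa}=1-\frac{2}{3\kappa}+O(\kappa^{-2}). \tag{2}$$

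Hence [8, Corollary 2] does not hold. It cannot be repaired by shrinking the basin of attraction, by passing to asymptotic rates, or by excluding a null set of problems. Table 1 compares the rates.

**Table 1.** Local rates for large $\kappa$.

| Algorithm | Rate | Status |
|---|---|---|
| RGrad | $\approx1-2/\kappa$ | upper bound |
| NARG, best constant parameters | $\approx1-2/\sqrt{3\kappa}$ | needs the extreme eigenvalues [8] |
| NARG+R | $\approx1-2/\sqrt{3\kappa}$ | asserted in [8] |
| NARG+R | $\approx1-2/(3\kappa)$ | occurs on open sets (Theorem 1) |

### 1.1 Notation and Organization

The manifold of rank-$r$ matrices is $\mathbb M_r$, and its dimension is $d=(n_1+n_2-r)r$. We write $P_X$ for the orthogonal projection onto its tangent space at $X$, so that $\operatorname{grad}f(X)=P_X\nabla f(X)$. The orthographic retraction [1] is $\mathcal R_X$, and the truncated SVD is $\mathcal P_r$. Unmarked norms are Euclidean or Frobenius, and $E_t=X_t-X_\star$. The *tangent Hessian* of $(\mathcal A,X_\star)$ is the restriction of $P_{X_\star}\mathcal A^*\mathcal A$ to the tangent space at $X_\star$. We identify $\mathbb R^2$ with $\mathbb C$.

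Sect. 2 gives the local model and the main theorem. Sect. 3 constructs the spiral, Sect. 4 establishes its stability, and Sect. 5 reaches it from rest. Sect. 6 gives the examples, and Sect. 7 concludes. The proofs are in the Appendix.

## 2 Local convergence of NARG+R

### 2.1 The algorithm and its linearization

**Algorithm 1 (NARG+R [8]).** Set $X_{-1}=X_0\in\mathbb M_r$ and $\tau=1$. For $t=0,1,\dots$:

1. Put $\eta_t=\frac{\tau-1}{\tau+2}$ and $Y_t=\mathcal R_{X_t}\big(\eta_tP_{X_t}(X_t-X_{t-1})\big)$.
2. Put $G_t=\operatorname{grad}f(Y_t)$, $\mu_t=\|G_t\|^2/\|\mathcal A(G_t)\|^2$ and $X_{t+1}=\mathcal R_{Y_t}(-\mu_tG_t)$. If $G_t=0$, put $X_{t+1}=Y_t$.
3. If $\Gamma_t:=\langle\nabla f(Y_t),X_{t+1}-X_t\rangle>0$, reset $\tau=1$. Otherwise increase $\tau$ by one.

The initial value of $\tau$ is not specified in [8]. Throughout, the run begins in the same state as after a restart. Thus $\eta_t=t/(t+3)$ until the first restart, and $\eta_t$ denotes this number from now on. RGrad is the same iteration with zero momentum.

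For a positive definite matrix $Q$, put
$$\mu_Q(h)=\frac{\|h\|^2}{\langle h,Qh\rangle},\qquad S_Q(h)=h-\mu_Q(h)Qh,\qquad S_Q(0)=0 .$$
On a quadratic with Hessian $Q$, the gradients $g_t$ of the unrestarted iterates satisfy
$$h_t=(1+\eta_t)g_t-\eta_tg_{t-1},\qquad g_{t+1}=S_Q(h_t). \tag{3}$$
In particular $g_{t+1}\perp h_t$. The loss and the restart quantity are
$$F_Q(g_t)=\tfrac12\langle g_t,Q^{-1}g_t\rangle,\qquad \gamma_t=\langle h_t,Q^{-1}(g_{t+1}-g_t)\rangle . \tag{4}$$

The next lemma is a form of the first-order analysis in [8] that is uniform in the problem data.

**Lemma 1 (Linearization).** *Let $(\mathcal A^\sharp,X^\sharp)$ have a positive definite tangent Hessian $Q$. For another problem $(\mathcal A,X_\star)$, put $g(X)=QP_{X^\sharp}(X-X_\star)$. Let steps 1 and 2, with momentum $\eta\in[0,1]$, produce $Y$ and $X^+$ from the current point $X$ and the previous point $X^-$. Put $h=(1+\eta)g(X)-\eta g(X^-)$ and $s=\|g(X)\|+\|g(X^-)\|$. As $\mathcal A\to\mathcal A^\sharp$ and $X_\star,X,X^-\to X^\sharp$, the step is well defined and, uniformly in $\eta$,*
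$$X-X_\star=Q^{-1}g(X)+o(\|g(X)\|),\qquad f(X)=(1+o(1))F_Q(g(X)),$$
$$X^+-X_\star=O(s),\qquad g(X^+)=S_Q(h)+o(s),$$
$$\langle\nabla f(Y),X^+-X\rangle=\langle h,Q^{-1}(g(X^+)-g(X))\rangle+o(s^2).$$

The proof is in Appendix A.1.

### 2.2 The lower bound

Call a triple $(\mathcal A,X_\star,X_0)$ **$(\kappa,\vartheta)$-slow** if it has the following four properties.

- (a) The tangent Hessian is positive definite, its condition number is within $\vartheta$ of $\kappa$, and $\|E_0\|<\vartheta\,\sigma_r(X_\star)$.
- (b) Algorithm 1 satisfies $\Gamma_t<0$ and $f(X_{t+1})<f(X_t)$ for every $t\ge0$.
- (c) Its iterates converge to $X_\star$, and $\big|\,\|E_{t+1}\|/\|E_t\|-\rho_\circ\big|\le\vartheta$ for all large $t$.
- (d) RGrad, started at the same point, satisfies $f(X_{t+1})\le\big(\frac{\kappa-1}{\kappa+1}+\vartheta\big)^2f(X_t)$ for every $t\ge 0$.

**Theorem 1 (Open sets without acceleration).** *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $\vartheta>0$ and $d\ge5$, there exist*

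- *a matrix $Q^\sharp=\operatorname{diag}(\Lambda,I_{d-4})$, where $\Lambda$ is symmetric with eigenvalues in $(0,2/\kappa)$, and*
- *a unit vector $e^\sharp\in\mathbb R^d$ supported on the first five coordinates,*

*with the following property. Suppose that the tangent Hessian of $(\mathcal A^\sharp,X^\sharp)$ equals $Q^\sharp$ in some orthonormal basis, and let $E^\sharp$ be the tangent vector with coordinates $e^\sharp$. Then there is $\varepsilon_0>0$ such that every triple with $X_\star,X_0\in\mathbb M_r$ and*
$$\|\mathcal A-\mathcal A^\sharp\|+\|X_\star-X^\sharp\|<\varepsilon_0,\qquad 0<\|E_0\|<\varepsilon_0,\qquad \Big\|\frac{E_0}{\|E_0\|}-E^\sharp\Big\|<\varepsilon_0 \tag{5}$$
*is $(\kappa,\vartheta)$-slow.*

Appendix F derives the theorem from the results of Sects. 3–5.

**Remark 1 (Size of the loss).** As $\kappa\to\infty$,
$$\frac{\log\rho_{\sf opt}}{\log\rho_\circ}\sim\sqrt{3\kappa},\qquad \frac{\log\frac{\kappa-1}{\kappa+1}}{\log\rho_\circ}\to3 .$$
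These ratios compare the numbers of iterations per digit of accuracy. The estimate given in [8, Corollary 1] for the method *without* restart tends to $\sqrt{1-4/(3\kappa+1)}=\rho_\circ+O(\kappa^{-2})$. Adding restart therefore cannot improve that estimate, as a general guarantee, by more than $O(\kappa^{-2})$.

**Remark 2 (Function value restart).** By (b), the theorem also holds when restarts are triggered by an increase of $f$, or by either of the two tests.

## 3 A spiral orbit under exact line search

Put $\lambda=1/\kappa$ and consider (3) with $Q=\operatorname{diag}(\lambda,\lambda,1)$. We look for orbits
$$g_t=(\xi_t,(-1)^tu_t),\qquad \xi_t\in\mathbb C\setminus\{0\},\quad u_t>0 .$$
The last coordinate alternates in sign, as in Akaike's analysis of steepest descent [2]. Introduce the scale-free variables
$$v_t=\frac{\xi_{t-1}}{\xi_t}-1,\qquad \alpha_t=\frac{u_t}{|\xi_t|},\qquad\text{and the function}\quad q(\alpha)=\frac{\lambda(1+\alpha^2)}{1-\lambda}.$$

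We have $h_t=(\tilde\xi_t,(-1)^t\tilde u_t)$, where $\tilde\xi_t=(1-\eta_tv_t)\xi_t$ and $\tilde u_t=(1+\eta_t)u_t+\eta_tu_{t-1}$. With $a=|\tilde\xi_t|/\tilde u_t$, the stepsize is $\mu_t=(1+a^2)/(1+\lambda a^2)$. Hence
$$1-\lambda\mu_t=\frac1{1+q(a)},\qquad \mu_t-1=a^2(1-\lambda\mu_t).$$
It follows that $\alpha_{t+1}=a$, and (3) is equivalent to
$$\alpha_{t+1}=\frac{|1-\eta_tv_t|}{(1+\eta_t)\alpha_t+\eta_t|1+v_t|\alpha_{t-1}}, \tag{6}$$
$$(1+v_{t+1})(1-\eta_tv_t)=1+q(\alpha_{t+1}). \tag{7}$$
Substituting in (4) gives
$$\gamma_t=-(1-\lambda\mu_t)|\tilde\xi_t|^2\Big(\frac{\operatorname{Re}v_{t+1}}{\lambda}+1+\frac{u_t}{u_{t+1}}\Big),\qquad \frac{F_Q(g_t)}{F_Q(g_{t+1})}\ge\frac{|1+v_{t+1}|^2}{1+\lambda\alpha_{t+1}^2}. \tag{8}$$

The number $\rho_\circ$ in (2) is the positive root of $\kappa(1-\rho)(1+2\rho)=1+\rho$. Define
$$\omega=\sqrt{\rho_\circ^{-2}-1},\qquad \alpha_\circ=(1+2\rho_\circ)^{-1/2},\qquad \mu_\circ=\frac{1-\rho_\circ^2}{\lambda}=\frac{(1+\rho_\circ)^2}{1+2\rho_\circ}. \tag{9}$$
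Then $q(\alpha_\circ)=\omega^2$. When $\eta_t$ is replaced by $1$, the point $(v,\alpha)=(i\omega,\alpha_\circ)$ is fixed by (6) and (7). At this point the stepsize is $\mu_\circ$, the rate is $\rho_\circ$, and the restart quantity in (8) is strictly negative. As $\lambda\to0$, we have $\omega^2\sim4\lambda/3$ and $\alpha_\circ^2=1/3+O(\lambda)$.

For the actual momentum $\eta_t$, we compare with an exact solution for the constant stepsize $\mu_\circ$. The recurrence below is the one solved by Ferrers functions in [4]. We use an Euler integral, because the estimates must be uniform as $\omega\to0$.

**Lemma 2 (Reference solution).** *For any $\omega>0$, let*
$$I_t=\int_0^1x^t(1-x)^{1/2}\big(1-x+i\omega(1+x)\big)^{1/2}dx,\qquad \hat\xi_t=\frac{I_t}{(1+i\omega)^{t}},\qquad \hat v_t=\frac{\hat\xi_{t-1}}{\hat\xi_t}-1 .$$
*Then $\hat v_t\to i\omega$. For $t\ge1$ we have $(1+\omega^2)\hat\xi_{t+1}=(1+\eta_t)\hat\xi_t-\eta_t\hat\xi_{t-1}$, that is,*
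$$(1+\hat v_{t+1})(1-\eta_t\hat v_t)=1+\omega^2. \tag{10}$$
*For $\omega\le1/2$ and $t\ge1$, the following hold with absolute constants $c,C>0$:*

1. *$|\hat v_t-i\omega|\le C/t$ and $\operatorname{Re}\hat v_t\ge c/t$.*
2. *$\big|\hat v_t-i\omega-\frac3{2t}\big|\le C\ell_t$, where $\ell_t=\frac1{\omega t^2}+\frac\omega t$.*
3. *$\prod_{j=t}^{t'-1}\frac{1+\omega^2}{\eta_j|1+\hat v_{j+1}|^2}\le C$ for all $t'\ge t$.*
4. *$\hat v_6\to1/3$ as $\omega\to0$.*

The proof is in Appendix A.2. With $\omega$ as in (9), we measure the deviation from the reference solution by
$$z_t=v_t-\hat v_t,\qquad \beta_t=\log(\alpha_t/\alpha_\circ),\qquad D_t=(z_t,\beta_t,\beta_{t-1}),$$
and we put $T=\lceil\lambda^{-4/5}\rceil$.

**Lemma 3 (Contraction).** *For all sufficiently small $\lambda$ there is a norm $N$ on the real vector space $\mathbb C\times\mathbb R^2$, within absolute constant factors of $|z|+\lambda\|\boldsymbol\beta\|$, with the following property. If $t\ge T$ and $N(D_t)\le\lambda^{21/20}$, then one step of (6) and (7) gives*
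$$N(D_{t+1})\le(1-\lambda/6)N(D_t)+C\lambda\ell_t ,$$
*where $C$ is absolute.*

The proof is in Appendix B.

**Remark 3 (Role of the line search).** With a constant stepsize, the deviation $z_t$ only rotates, to leading order. Exact line search keeps the alternating coordinate in balance with $|\xi_t|$, so it shortens the step when $|\xi_t|$ shrinks too fast. This adds the damping term $-\frac49\lambda\operatorname{Re}z_t$ in (15) below. Akaike's zigzag thus acts as a feedback that keeps the spiral round.

Call $(\xi_t,u_t)_{t\ge5}$ a **spiral** if it satisfies (3), $\gamma_t<0$ and $F_Q(g_{t+1})<F_Q(g_t)$ for all $t\ge6$, and if $(v_t,\alpha_t)\to(i\omega,\alpha_\circ)$. Multiplying all $\xi_t$ by a nonzero complex number, and all $u_t$ by its modulus, gives another spiral.

**Proposition 1 (Existence of a spiral).** *Fix $c_0>0$ and let $\mathbb D=\{v\in\mathbb C:|v-\frac13|\le c_0\}$. If $\kappa$ is sufficiently large in terms of $c_0$, then for every continuous $\psi:\mathbb D\to(0,1]$ there is a spiral with*
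$$v_6\in\mathbb D,\qquad u_6=|\xi_6|,\qquad u_5=\psi(v_6)u_6 .$$

The proof is in Appendix C. The function $\psi$ will be determined by the first six steps.

## 4 Stability of the spiral

A spiral requires a double eigenvalue, which a generic problem does not have. We now show that its behaviour survives small relative errors made at *every* step. Such errors can represent a splitting of the eigenvalue as well as the curvature of $\mathbb M_r$.

Fix $d\ge5$ and $k\in(1,2)$, and put
$$Q_\circ=\operatorname{diag}\big(\lambda,\lambda,\tfrac75\lambda,k\lambda,1,\dots,1\big)\in\mathbb R^{d\times d}. \tag{11}$$
A spiral gives an orbit $g_t^\circ=(\xi_t,0,0,(-1)^tu_t,0,\dots,0)$ of (3) for $Q_\circ$. A finite or infinite sequence $(g_t)_{t\ge5}$ is an **$\varepsilon$-orbit** if
$$\|g_5-g_5^\circ\|+\|g_6-g_6^\circ\|\le\varepsilon,\qquad \|g_{t+1}-S_{Q_\circ}(h_t)\|\le\varepsilon s_t\quad(t\ge6).$$
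Here $h_t$ is defined as in (3), and $s_t=\|g_t\|+\|g_{t-1}\|$.

**Proposition 2 (Stability under persistent errors).** *Let $\kappa$ exceed a suitable absolute constant, and fix a spiral and $\vartheta>0$. There are $c_*,\varepsilon>0$ and $t_1$ such that every $\varepsilon$-orbit has nonzero terms and satisfies, with $Q=Q_\circ$,*
$$\gamma_t\le-c_*s_t^2,\qquad F_Q(g_{t+1})\le(1-c_*)F_Q(g_t)\qquad(t\ge6),$$
$$\Big|\frac{\|Q^{-1}g_{t+1}\|}{\|Q^{-1}g_t\|}-\rho_\circ\Big|\le\vartheta\qquad(t\ge t_1).$$

The proof is in Appendix D.

## 5 Reaching the spiral from rest

For $Q_\circ$, a run from rest keeps $\xi_t$ on a fixed line through the origin, so it cannot follow a spiral. We therefore split the double eigenvalue very slightly.

The first two steps almost annihilate $\xi_t$, and the small remainder depends on the splitting at leading order. The next four steps remove the third and fourth coordinates, two steps each. They also adjust the ratio of consecutive values of $\xi_t$.

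For $\nu\in\mathbb R$ and $\delta>0$, let $Q_\delta$ be obtained from $Q_\circ$ by replacing its first block with
$$\lambda\begin{pmatrix}1&-\frac25\nu\delta^6\\-\frac25\nu\delta^6&1\end{pmatrix},\qquad\text{that is,}\qquad \xi\mapsto\lambda\big(\xi-\tfrac25i\nu\delta^6\,\bar\xi\big).$$
For $u_*>0$, start (3) with $Q=Q_\delta$ from
$$g_{-1}=g_0=(1,\ \delta^3,\ \delta^5,\ u_*\delta^6,\ 0,\dots,0)\in\mathbb C\times\mathbb R^{d-2}. \tag{12}$$

**Proposition 3 (Entry in six steps).** *Let $\kappa$ exceed a suitable absolute constant. There are $k\in(1,2)$, $\nu\in\mathbb R$, $u_*>0$ and a spiral such that*
$$\delta^{-6}(g_5,g_6)\to(g_5^\circ,g_6^\circ)\qquad\text{as }\delta\to0 .$$
*Moreover, for all small $\delta$, we have $\gamma_t<0$ and $F_{Q_\delta}(g_{t+1})<F_{Q_\delta}(g_t)$ for $0\le t\le5$.*

The proof is in Appendix E.

## 6 Examples

In Corollaries 1–3, $\kappa\ge\kappa_0$ and $\vartheta>0$ are arbitrary. The proofs for this section are in Appendix G.

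### 6.1 Quadratic problems

When $n_2=r=1$, the manifold is $\mathbb R^{n_1}\setminus\{0\}$. Algorithm 1 is then the Euclidean Nesterov method with exact line search and gradient restart, applied to a linear least-squares problem.

**Corollary 1 (Five variables).** *For $n_1=m=5$ and $n_2=r=1$, the $(\kappa,\vartheta)$-slow triples contain a nonempty open set.*

For comparison, we record what happens without the line search. The next statement makes precise the modal argument of [12], and its continuous-time counterpart is in [3].

**Proposition 4 (Constant stepsize).** *Let $Q$ be positive definite with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$. In (3), replace $\mu_Q(h_t)$ by a constant $0<\mu\le4/(\lambda_{\min}+3\lambda_{\max})$. If $g_0$ has a nonzero component in the eigenspace of $\lambda_{\min}$, then $\gamma_t>0$ for some $t$.*

### 6.2 MC and MS

**Corollary 2 (Matrix completion).** *Let $n_1,n_2\ge r+4$. Let $\mathcal A$ observe all entries except the sixteen entries $(i,j)$ with $i\le4$, $j\le5$ and $i\ne j$. There is a nonempty open set of pairs $(X_\star,X_0)\in\mathbb M_r\times\mathbb M_r$ for which $(\mathcal A,X_\star,X_0)$ is $(\kappa,\vartheta)$-slow.*

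The smallest case is a rank-one $5\times5$ matrix observed on its diagonal and its last row.

**Corollary 3 (Matrix sensing with spectral initialization).** *Let $m\ge d\ge6$. There is a nonempty open set of pairs $(\mathcal A,X_\star)$ for which the triple with $X_0=\mathcal P_r(\mathcal A^*(y))$ is $(\kappa,\vartheta)$-slow.*

## 7 Conclusion

Exact line search and adaptive restart each remove one parameter from Nesterov's method, but the first can disable the second. For large $\kappa$, no local rate better than $\rho_\circ$ can be guaranteed for NARG+R, even for almost every problem of a fixed size and almost every nearby initial point.

The open sets constructed here are small, and their two lowest eigenvalues are very close. They are therefore compatible with the good performance reported in [8] on random problems. We have not computed $\kappa_0$. It remains open whether $\rho_\circ$ is the worst possible local rate, and whether a gap between the two lowest eigenvalues restores acceleration.

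## Appendix A Auxiliary lemmas

### A.1 Proof of Lemma 1

Write $P=P_{X^\sharp}$. Near $X^\sharp$, the manifold is a smooth graph over its tangent space, with zero derivative at $X^\sharp$. For $Z,Z'\in\mathbb M_r$ tending to $X^\sharp$, and small tangent vectors $\Delta$ at $Z$, we therefore have
$$Z-Z'=P(Z-Z')+o(\|Z-Z'\|),\qquad P_Z=P+o(1),\qquad \mathcal R_Z(\Delta)=Z+\Delta+O(\|\Delta\|^2).$$
The first relation gives the assertions about $X-X_\star$ and $f(X)$. Together they give $Y-X_\star=Q^{-1}h+o(s)$. Hence $\nabla f(Y)=O(s)$, and both $P\nabla f(Y)$ and $G=\operatorname{grad}f(Y)$ equal $h+o(s)$.

Since $G$ is tangent at $Y$, we have $G=PG+o(\|G\|)$. If $G\neq0$, the stepsize is thus $\mu=(1+o(1))\mu_Q(PG)$, which is bounded. The map $S_Q$ is homogeneous of degree one and smooth away from $0$, so it is Lipschitz. Therefore
$$QP(\mu G)=PG-S_Q(PG)+o(s)=h-S_Q(h)+o(s),$$
and this also holds when $G=0$. The assertions about $X^+$ follow. Finally, $X^+-X=Q^{-1}(g(X^+)-g(X))+o(s)$, and the main term is tangent at $X^\sharp$. Pairing it with $\nabla f(Y)$ gives the last assertion. ∎

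### A.2 Proof of Lemma 2

The integrand of $I_t$ is $x^tp(x)^{1/2}$, where $p(x)=(1+i\omega)-2x+(1-i\omega)x^2$. For $t\ge1$, integrating $(x^tp^{3/2})'$ over $[0,1]$ gives
$$(t+3)(1-i\omega)I_{t+1}=(2t+3)I_t-t(1+i\omega)I_{t-1}.$$
This is the stated recurrence.

The function $\phi(x)=(1-x+i\omega(1+x))^{1/2}$ has argument in $[0,\pi/4]$ and modulus comparable to $(1-x)^{1/2}+\omega^{1/2}$. So $I_t$ and $I_{t-1}-I_t=\int_0^1x^{t-1}(1-x)^{3/2}\phi\,dx$ have arguments in $[0,\pi/4]$, and Beta integrals give
$$|I_t|\asymp t^{-3/2}(t^{-1/2}+\omega^{1/2}),\qquad |I_{t-1}-I_t|\asymp t^{-5/2}(t^{-1/2}+\omega^{1/2}),$$
with absolute constants. Put $J_t=(I_{t-1}-I_t)/I_t$. Then
$$\hat v_t=i\omega+(1+i\omega)J_t,\qquad |J_t|\asymp1/t,\qquad |\arg J_t|\le\pi/4 .$$
This proves $\hat v_t\to i\omega$. It also proves item 1, because $\arctan\frac12<\frac\pi4$.

If $\omega t$ is bounded by an absolute constant, item 2 follows from item 1. For large $\omega t$, use $\phi(x)=(2i\omega)^{1/2}\big(1+O((1-x)/\omega)\big)$ to obtain
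$$J_t=\frac{B(t,5/2)}{B(t+1,3/2)}\Big(1+O\big(\tfrac1{\omega t}\big)\Big)=\frac3{2t}+O\Big(\frac1{\omega t^2}\Big).$$
This gives item 2.

The product in item 3 equals
$$\frac{t'(t'+1)(t'+2)|I_{t'}|^2}{t(t+1)(t+2)|I_t|^2}\asymp\frac{\omega+1/t'}{\omega+1/t}\le1 .$$
Finally, $I_t\to1/((t+1)(t+2))$ as $\omega\to0$, which gives item 4. ∎

### A.3 Damping of the alternating coordinate

**Lemma 4.** *Suppose that $|\beta_6|,|\beta_7|\le A$ and*
$$\big|\beta_{t+1}+\log\big(\tfrac23e^{\beta_t}+\tfrac13e^{\beta_{t-1}}\big)\big|\le A/t\qquad(7\le t<T).$$
*Then $|\beta_t|\le K/t$ for $6\le t\le T$, where $K$ depends only on $A$.*

*Proof.* First consider the exact recurrence $x_{j+1}=-\log(\frac23e^{x_j}+\frac13e^{x_{j-1}})$. Its action on consecutive pairs fixes $0$ and is nonexpansive in the maximum norm. Put $R=\max(|x_0|,|x_{-1}|)$, so that $|x_j|\le R$ for all $j$.

For $j\ge1$, Jensen's inequality gives $x_j+\frac23x_{j-1}\le-\frac13x_{j-2}\le R/3$. Hence $\min(x_j,x_{j-1})\le R/5$, and
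$$x_{j+1}\ge-R',\qquad\text{where } R'=\log\big(\tfrac23e^R+\tfrac13e^{R/5}\big).$$
Thus $x_2,\dots,x_5\ge-R'$, and the recurrence then gives $x_4,x_5\le R'$. Also
$$R'\le R-\tfrac13(1-e^{-4R/5})\le R-\tfrac16\min(R,1).$$

Now let $R_t=\max(|\beta_t|,|\beta_{t-1}|)$. Nonexpansiveness gives $R_{t+1}\le R_t+A/t$ and
$$R_{t+5}\le R_t-\tfrac16\min(R_t,1)+5A/t .$$
For $t\ge30A$, this implies $R_{t+5}\le\max(R_t,1)$. So $R_t\le K'$ for all $t$, with $K'\ge1$ depending only on $A$. Then $R_{t+5}\le(1-\frac1{6K'})R_t+5A/t$, and the claim follows. ∎

## Appendix B Proof of Lemma 3

All constants in this proof are absolute, and $o(\cdot)$ refers to $\lambda\to0$, uniformly in $t\ge T$. For such $t$ we have $1/t\le\omega$ and $\ell_t=O(\lambda^{11/10})$. Put $\boldsymbol\beta_t=(\beta_t,\beta_{t-1})^\top$. We work in the region
$$|z_t|\le\lambda^{41/40},\qquad \|\boldsymbol\beta_t\|\le\lambda^{1/40}.$$
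For the norm defined in Step 3 and small $\lambda$, this region contains the ball $N\le\lambda^{21/20}$.

**Step 1: the alternating coordinate.** Equation (6) reads $\beta_{t+1}=H(\beta_t,\beta_{t-1},v_t,\eta_t)$, where
$$H(\beta,\beta',v,\eta)=\log|1-\eta v|-\log\big((1+\eta)e^\beta+\eta|1+v|e^{\beta'}\big)-2\log\alpha_\circ .$$
This function is smooth near $(0,0,0,1)$, and its differential there is
$$-\tfrac23d\beta-\tfrac13d\beta'-\tfrac43\operatorname{Re}dv-\tfrac23d\eta .$$
Since $H(0,0,i\omega,1)=0$, Lemma 2 gives
$$H(0,0,\hat v_t,\eta_t)=-\frac43\operatorname{Re}\hat v_t+\frac2{t+3}+O\Big(\frac\omega t\Big)=O(\ell_t).$$
Consequently
$$\beta_{t+1}=-\tfrac23\beta_t-\tfrac13\beta_{t-1}-\tfrac43\operatorname{Re}z_t+o(1)(\|\boldsymbol\beta_t\|+|z_t|)+O(\ell_t). \tag{13}$$
Put
$$M=\begin{pmatrix}-2/3&-1/3\\1&0\end{pmatrix},\qquad \mathbf 1=(1,1)^\top,\qquad \mathbf p_t=\boldsymbol\beta_t+\tfrac23(\operatorname{Re}z_t)\mathbf 1 .$$
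Then (13) becomes
$$\boldsymbol\beta_{t+1}=M\mathbf p_t-\tfrac23(\operatorname{Re}z_t)\mathbf 1+o(1)(\|\mathbf p_t\|+|z_t|)+O(\ell_t). \tag{14}$$
The eigenvalues of $M$ have modulus $3^{-1/2}$. Fix a norm $\|\cdot\|_M$ in which $M$ has operator norm at most $3/5$.

**Step 2: the rotating coordinates.** Equations (7) and (10) give
$$z_{t+1}=\chi_tz_t+\frac{q(\alpha_{t+1})-\omega^2}{1-\eta_tv_t},\qquad \chi_t=\frac{\eta_t(1+\omega^2)}{(1-\eta_tv_t)(1-\eta_t\hat v_t)} .$$
By Lemma 2, both factors in the denominator of $\chi_t$ equal $(1-i\omega)(1-\frac3{2t})+o(\lambda)$. Also $\eta_t=(1-\frac3{2t})^2+o(\lambda)$. Hence
$$\chi_t=\chi+o(\lambda),\qquad \chi=\frac{1+i\omega}{1-i\omega}.$$
Moreover,
$$q(\alpha_{t+1})-\omega^2=\frac{\lambda\alpha_\circ^2}{1-\lambda}\big(e^{2\beta_{t+1}}-1\big)=\big(\tfrac23+o(1)\big)\lambda\beta_{t+1}.$$
Inserting (14), we find
$$z_{t+1}=\chi z_t-\tfrac49\lambda\operatorname{Re}z_t+o(\lambda)|z_t|+O(\lambda)(\|\mathbf p_t\|+\ell_t). \tag{15}$$

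**Step 3: the norm.** Put $\sigma=\frac29\lambda/(\bar\chi-\chi)$, which is $O(\omega)$, and let $\zeta_t=z_t+\sigma\bar z_t$. Write $\operatorname{Re}z_t=(z_t+\bar z_t)/2$ in (15) and use $\sigma\bar\chi-\frac29\lambda=\sigma\chi$. This gives
$$\zeta_{t+1}=\big(\chi-\tfrac29\lambda\big)\zeta_t+o(\lambda)|\zeta_t|+O(\lambda)(\|\mathbf p_t\|+\ell_t).$$
Since $|\chi|=1$ and $\chi\to1$, we have $|\chi-\frac29\lambda|=1-\frac29\lambda+o(\lambda)$. So, for an absolute constant $C_1>0$,
$$|\zeta_{t+1}|\le(1-\lambda/5)|\zeta_t|+C_1\lambda\|\mathbf p_t\|_M+C\lambda\ell_t .$$
By (15), $z_{t+1}-z_t=o(1)(|z_t|+\|\mathbf p_t\|+\ell_t)$. Hence (14) gives
$$\|\mathbf p_{t+1}\|_M\le\tfrac23\|\mathbf p_t\|_M+o(1)|\zeta_t|+C\ell_t .$$
Define $N(D_t)=|\zeta_t|+4C_1\lambda\|\mathbf p_t\|_M$. This norm does not depend on $t$ and is comparable to $|z_t|+\lambda\|\boldsymbol\beta_t\|$. Add $4C_1\lambda$ times the second inequality to the first. Since $\frac14+\frac23<1$, the lemma follows. ∎

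## Appendix C Proof of Proposition 1

**Step 1: a boundary value problem up to time $T$.** Put $\Delta=\lambda^{9/10}$, so that $T\Delta\to0$ as $\lambda\to0$. Let $\mathbb B$ be the compact convex set of sequences $(v_t)_{6\le t\le T}$ with $|v_t-\hat v_t|\le\Delta$. By Lemma 2 and (10), for small $\lambda$ every sequence in $\mathbb B$ satisfies $v_6\in\mathbb D$ and
$$\frac{c}{t}\le\operatorname{Re}v_t\le\frac Ct,\qquad |v_t|^2\le\frac Ct,\qquad |1-\eta_tv_t|\ge c, \tag{16}$$
with absolute constants.

Given $v\in\mathbb B$, set $\alpha_6=1$ and $\alpha_5=\psi(v_6)/|1+v_6|$, and define $\alpha_7,\dots,\alpha_T$ by (6). By (16), $|\beta_6|$ and $|\beta_7|$ are bounded by an absolute constant. Also, each of the numbers
$$|1-\eta_tv_t|,\qquad \eta_t|1+v_t|,\qquad \frac{1+\eta_t}2,\qquad 3\alpha_\circ^2$$
has logarithm $O(1/t)$ for $6\le t\le T$. So Lemma 4 applies, and it gives
$$|\beta_t|\le C/t,\qquad |q(\alpha_t)-\omega^2|\le C\lambda/t\qquad(6\le t\le T). \tag{17}$$

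Now set $z'_T=0$ and solve backward the linear recurrence
$$z'_t=\frac{1+\omega^2}{\eta_t(1+v_{t+1})(1+\hat v_{t+1})}\,z'_{t+1}-\frac{q(\alpha_{t+1})-\omega^2}{\eta_t(1+v_{t+1})}. \tag{18}$$
By item 3 of Lemma 2, any product of consecutive multipliers in (18) has modulus at most $C(1+2\Delta)^T\le 2C$. With (17), this gives $|z'_t|=O(\lambda\log T)$, which is at most $\Delta$ for small $\lambda$.

Thus $v\mapsto\hat v+z'$ is a continuous map of $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point. At a fixed point, (18) is equivalent to (7), in view of (10). We have obtained a solution of (6) and (7) up to time $T$ that has the required initial data, satisfies (16) and (17), and has $z_T=0$.

**Step 2: continuation.** We have $N(D_T)\le C\lambda/T\le\lambda^{21/20}$. Continue the solution forward. Since $\ell_t=O(\lambda^{11/10})$ for $t\ge T$, Lemma 3 shows by induction that $N(D_t)\le\lambda^{21/20}$ for all $t\ge T$. Since $\ell_t\to0$, it also shows that $N(D_t)\to0$. Hence $(v_t,\alpha_t)\to(i\omega,\alpha_\circ)$.

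**Step 3: the two tests.** By (8), it suffices to check that
$$\operatorname{Re}v_t>-\lambda\qquad\text{and}\qquad 2\operatorname{Re}v_t+|v_t|^2>\lambda\alpha_t^2\qquad(t\ge7).$$
For $t\le T$, we have $\operatorname{Re}v_t\ge c/T$, which is much larger than $\lambda$, while $\alpha_t$ is bounded. For $t\ge T$, Lemma 2 and Step 2 give, uniformly as $\lambda\to0$,
$$\operatorname{Re}v_t\ge-o(\lambda),\qquad |v_t|^2=\big(\tfrac43+o(1)\big)\lambda,\qquad \alpha_t^2=\tfrac13+o(1).$$
Both inequalities follow in each case. No smallness condition on $\lambda$ depended on $\psi$. ∎

## Appendix D Proof of Proposition 2

In this proof constants may depend on $\kappa$, $k$ and $d$. Write an $\varepsilon$-orbit as
$$g_t=(\xi_t,w_t,(-1)^tU_t)\in\mathbb C\times\mathbb R^2\times\mathbb R^{d-4}.$$
Put $u_t=\|U_t\|$ and $\mathbf n_t=U_t/u_t$, and define $v_t,\alpha_t,D_t$ from $(\xi_t,u_t)$ as in Sect. 3.

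With stepsize $\mu_\circ$ and momentum $1$, a coordinate of $w_t$ has characteristic polynomial $x^2-2cx+c$, where $c=1-\frac75\lambda\mu_\circ$ or $c=1-k\lambda\mu_\circ$. In both cases $0<c<\rho_\circ^2$, and the roots have modulus $\sqrt c$. Choose a norm $\|\cdot\|_*$ on $\mathbb R^4$ in which the corresponding update of $(w_t,w_{t-1})$ has operator norm less than $\rho_\circ$. Define
$$\phi_t=\|\mathbf n_t-\mathbf n_{t-1}\|,\qquad W_t=\frac{\|(w_t,w_{t-1})\|_*}{|\xi_t|},\qquad Z_t=N(D_t)+\phi_t+W_t .$$

**Step 1: one step.** We claim that there is $\theta<1$ such that, whenever $Z_t$, $\varepsilon$ and $1/t$ are sufficiently small,
$$N(D_{t+1})\le(1-\lambda/6)N(D_t)+C(\ell_t+\phi_t^2+W_t^2+\varepsilon),$$
$$\phi_{t+1}\le\tfrac12\phi_t+C\varepsilon,\qquad W_{t+1}\le\theta W_t+C\varepsilon .$$

By homogeneity, assume $|\xi_t|=1$. Then $s_t=O(1)$. The last block of $h_t$ is $(-1)^t\tilde U$, where
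$$\tilde U=\tilde u_t\big(\mathbf n_t+p(\mathbf n_{t-1}-\mathbf n_t)\big),\qquad \tilde u_t=(1+\eta_t)u_t+\eta_tu_{t-1},\qquad p=\frac{\eta_tu_{t-1}}{\tilde u_t}.$$
Its norm is $\tilde u_t\sqrt{1-p(1-p)\phi_t^2}$. The middle block enters the stepsize only quadratically. So $\mu_{Q_\circ}(h_t)$ differs by $O(\phi_t^2+W_t^2)$ from the stepsize of Sect. 3.

It follows that $(\xi_{t+1},u_{t+1})$ differs by $O(\phi_t^2+W_t^2+\varepsilon)$ from the value given by (6) and (7). Both components of that value are bounded away from zero. Lemma 3 now gives the first inequality.

The stepsize is close to $\mu_\circ>1$, so $\mathbf n_{t+1}=\tilde U/\|\tilde U\|+O(\varepsilon)$. Hence $\phi_{t+1}\le p\phi_t+O(\phi_t^2+\varepsilon)$. The number $p$ is close to $1/(1+2\rho_\circ)<2/5$, which gives the second inequality. The third follows from the choice of $\|\cdot\|_*$, because the stepsize, $\eta_t$ and $|\xi_{t+1}|$ are close to $\mu_\circ$, $1$ and $\rho_\circ$.

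Add the three inequalities and absorb the quadratic terms. We obtain $c\in(0,1)$, $Z_*>0$ and $t_0$ such that
$$Z_{t+1}\le(1-c)Z_t+C(\ell_t+\varepsilon)\qquad\text{whenever }t\ge t_0\text{ and }Z_t,\varepsilon\le Z_* . \tag{19}$$

**Step 2: all steps.** Let $0<Z'\le Z_*$. Along the spiral itself, $Z_t\to0$. Choose $t_1\ge\max(t_0,1/Z')$ so that the spiral has $Z_{t_1}<Z'$, and so that $C\ell_t\le cZ'/2$ for $t\ge t_1$.

As $\varepsilon\to0$, the terms of an $\varepsilon$-orbit up to time $t_1$ converge to those of the spiral, uniformly over all $\varepsilon$-orbits. For small $\varepsilon$ we therefore have $Z_{t_1}\le Z'$ and $C\varepsilon\le cZ'/2$. Then (19) gives $Z_t\le Z'$ for all $t\ge t_1$.

If $Z'$ is small, the three quantities
$$\frac{\gamma_t}{s_t^2},\qquad \frac{F_Q(g_{t+1})}{F_Q(g_t)},\qquad \frac{\|Q^{-1}g_{t+1}\|}{\|Q^{-1}g_t\|}$$
are, for all $t\ge t_1$, as close as we wish to their values at the fixed point $(i\omega,\alpha_\circ)$. The first value is negative by (8), and the other two are $\rho_\circ^2$ and $\rho_\circ$. For the finitely many $t<t_1$, the required inequalities follow by continuity from the strict inequalities for the spiral, after decreasing $c_*$ and $\varepsilon$. ∎

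## Appendix E Proof of Proposition 3

Let $k_0=7163/4634=1.5457\ldots$, and take $(k,\nu)$ in a small neighbourhood of $(k_0,0)$ that does not depend on $\kappa$. In the expansions below, $\kappa,k,\nu,u_*$ are fixed and $\delta\to0$.

Write $g_t=(\xi_t,a_t,b_t,(-1)^tu_t,0,\dots,0)$, and mark the corresponding coordinates of $h_t$ with a tilde. The momentum parameters $\eta_0,\dots,\eta_5$ are $0,\frac14,\frac25,\frac12,\frac47,\frac58$. Recall that $1/\mu_t$ is the Rayleigh quotient of $Q_\delta$ at $h_t$.

**Steps 0 and 1.** From (12), $\lambda\mu_0=1-\frac25\delta^6+O(\delta^{10})$. Hence
$$\xi_1\sim\tfrac25(1+i\nu)\delta^6,\qquad a_1\sim-\tfrac25\delta^3,\qquad \tilde\xi_1=-\tfrac14+O(\delta^6),\qquad \tilde a_1\sim-\tfrac34\delta^3 .$$
The off-diagonal entries of $Q_\delta$ contribute $O(\delta^{12})$ to the next Rayleigh quotient. So $\lambda\mu_1=1-\frac{18}5\delta^6+O(\delta^{10})$, and
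$$\xi_2\sim-\tfrac1{10}(9+i\nu)\delta^6,\qquad a_2\sim\tfrac3{10}\delta^3 .$$

**Steps 2 and 3.** Now $\tilde a_2\sim\frac{29}{50}\delta^3$, and all other coordinates of $h_2$ are $O(\delta^5)$. So $\lambda\mu_2=\frac57+O(\delta^4)$ and $a_3=O(\delta^7)$. Then $\tilde a_3\sim-\frac3{20}\delta^3$, and in the same way $\lambda\mu_3=\frac57+O(\delta^4)$ and $a_4=O(\delta^7)$.

The coefficients of $\delta^5$ in the coordinate $b$ are polynomials in $k$. They are obtained with the multipliers $1-k,\ 1-k,\ 1-\frac57k,\ 1-\frac57k$. At $k=k_0$, to four decimals, they are as follows.

| $b_1$ | $b_2$ | $\tilde b_2$ | $b_3$ | $\tilde b_3$ | $b_4$ | $\tilde b_4$ |
|---|---|---|---|---|---|---|
| $-0.5457$ | $0.5087$ | $0.9305$ | $-0.0969$ | $-0.3997$ | $0.0416$ | $0.1207$ |

**Steps 4 and 5.** The coordinate $\tilde b_4$ has order $\delta^5$, and all other coordinates of $h_4$ are $O(\delta^6)$. So $\lambda\mu_4=\frac1k+O(\delta^2)$ and $b_5=O(\delta^7)$. Then $\tilde b_5\sim-\frac58b_4$, so that $\lambda\mu_5=\frac1k+O(\delta^2)$. Therefore
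$$a_5,\ a_6,\ b_5,\ b_6=O(\delta^7). \tag{20}$$

**The remaining coordinates.** For $1\le t\le6$, let $x_t$ be the limit of $-10\,\delta^{-6}\xi_t$. The multipliers in steps 2 to 5 tend to $\frac27,\frac27,1-\frac1k,1-\frac1k$. This gives
$$x_1=-4(1+i\nu),\quad x_2=9+i\nu,\quad x_3=\frac{142+30i\nu}{35},\quad x_4=\frac{111+55i\nu}{245},\quad \tilde x_4=-\frac{551+47i\nu}{343},$$
$$\frac{x_6}{x_5}=\frac{\tilde x_5}{\tilde x_4}=\frac{13}8\Big(1-\frac1k\Big)+\frac78\cdot\frac{111+55i\nu}{551+47i\nu}. \tag{21}$$

At $(k_0,0)$, the ratio (21) equals $3/4$. Its derivative in $k$ is real and nonzero. Its derivative in $\nu$ is imaginary and nonzero, because $55\cdot551\ne47\cdot111$. So the map $(k,\nu)\mapsto x_5/x_6-1$ has a continuous local inverse $(k(v),\nu(v))$ on a closed disc $\mathbb D$ centred at $1/3$. We take its radius $c_0\le1/6$ so small that the signs and strict inequalities read from the table persist. This radius is an absolute constant.

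Similarly, $\delta^{-6}u_t\to u_*\pi_t(k)$, where $\pi_0=1$ and
$$\pi_{t+1}=(\kappa\theta_t-1)\big((1+\eta_t)\pi_t+\eta_t\pi_{t-1}\big),\qquad (\theta_0,\dots,\theta_5)=\big(1,1,\tfrac57,\tfrac57,\tfrac1k,\tfrac1k\big).$$
For $\kappa>4$, the $\pi_t$ are positive, increasing in $t$ and continuous in $k$.

**Matching.** Apply Proposition 1 with $\psi(v)=\pi_5(k(v))/\pi_6(k(v))$. It yields a spiral with some $v_6\in\mathbb D$. Choose
$$(k,\nu)=(k(v_6),\nu(v_6)),\qquad u_*=\frac{|x_6|}{10\,\pi_6(k)},$$
and rescale the spiral so that its complex coordinate at time 6 is $-x_6/10$. By (20), $\delta^{-6}(g_5,g_6)\to(g_5^\circ,g_6^\circ)$. In this limit
$$u_5\le u_6=|\xi_6|\le\tfrac67|\xi_5| . \tag{22}$$

**The loss.** For $t=0,\dots,6$, the leading terms of $2\lambda F_{Q_\delta}(g_t)$ are
$$1,\quad \tfrac57a_1^2,\quad \tfrac57a_2^2,\quad \tfrac1kb_3^2,\quad \tfrac1kb_4^2,\quad |\xi_5|^2+\lambda u_5^2,\quad |\xi_6|^2+\lambda u_6^2 .$$
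Their orders are $1,\delta^6,\delta^6,\delta^{10},\delta^{10},\delta^{12},\delta^{12}$. Within each pair of equal order, the second coefficient is smaller, by the values above and (22). So the loss strictly decreases.

**The restart test.** In the even steps one coordinate dominates:
$$\lambda\gamma_0\to-1,\qquad \lambda\gamma_2\sim-\tfrac57\tilde a_2a_2<0,\qquad \lambda\gamma_4\sim-\tfrac1k\tilde b_4b_4<0 .$$

In step 1, the coordinates $\xi$ and $a$ contribute at the same order, and
$$\lambda\delta^{-6}\gamma_1\to-\tfrac14\big(-\tfrac9{10}-\tfrac25\big)-\tfrac57\cdot\tfrac34\big(\tfrac3{10}+\tfrac25\big)=-\tfrac1{20}.$$

For step 3, the orthogonality $g_{t+1}\perp h_t$ gives $\tilde a_ta_{t+1}=-\tilde b_tb_{t+1}+O(\delta^{12})$ for $t=2,3$. At $k=k_0$, the coefficients of $\delta^7$ in $a_3$ and $a_4$ are thus $0.1554$ and $-0.1109$, to four decimals. In
$$\lambda\gamma_3=\tfrac57\tilde a_3(a_4-a_3)+\tfrac1k\tilde b_3(b_4-b_3)+O(\delta^{12}),$$
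the two terms have $\delta^{10}$-coefficients $0.0285$ and $-0.0358$. Their sum is negative. It depends only on $k$, continuously, so it remains negative when $c_0$ is small.

In step 5, the coordinate $a$ contributes $O(\delta^{14})$. The coordinate $\xi$ contributes a negative term of order $\delta^{12}$, because $\operatorname{Re}v_6>0$. The coordinate $u$ contributes $-\tilde u_5(u_6+u_5)<0$. Finally, orthogonality and (22) give
$$\tilde b_tb_{t+1}=-\frac{|\xi_{t+1}|^2}{1-1/k}+\frac{u_{t+1}^2}{\kappa/k-1}+o(\delta^{12})<0\qquad(t=4,5).$$
Since $\tilde b_4>0>\tilde b_5$, we get $b_5<0<b_6$. So the contribution $\tilde b_5(b_6-b_5)/(k\lambda)$ is also negative, and $\gamma_5<0$. ∎

## Appendix F Proof of Theorem 1

Take $\kappa_0>8$ large enough for Propositions 2 and 3. Let $k,\nu,u_*$ and the spiral be given by Proposition 3. Let $c_*,\varepsilon,t_1$ be given by Proposition 2 with tolerance $\vartheta/3$.

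**Step 1: choice of the data.** We have $Q_\delta\to Q_\circ$ as $\delta\to0$. Fix $\delta$ so small that $Q^\sharp=Q_\delta$ has the form stated in the theorem and the following hold.

1. The condition number of $Q^\sharp$ is within $\min(\vartheta,1)/2$ of $\kappa$.
2. The strict inequalities of Proposition 3 hold, and $\|\delta^{-6}g_5-g_5^\circ\|+\|\delta^{-6}g_6-g_6^\circ\|\le\varepsilon/2$.
3. $\|S_{Q^\sharp}(h)-S_{Q_\circ}(h)\|\le\frac\varepsilon4\|h\|$ for all $h$.
4. Every $\varepsilon$-orbit satisfies the conclusions of Proposition 2 with $Q=Q^\sharp$, constant $c_*/2$ and tolerance $2\vartheta/3$.

Item 3 follows from homogeneity and compactness of the unit sphere. Item 4 holds because $\|h_t\|+\|g_{t+1}\|=O(s_t)$ on $\varepsilon$-orbits, and because the norms defined by $Q^\sharp$ and $Q_\circ$ have ratio tending to one uniformly. Let $e^\sharp$ be the unit vector in the direction of $(Q^\sharp)^{-1}g_0$, with $g_0$ from (12).

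**Step 2: the first six iterations.** Consider a triple satisfying (5), and run steps 1 and 2 of Algorithm 1 with $\eta_t=t/(t+3)$. Put $\varrho=\|E_0\|/\|(Q^\sharp)^{-1}g_0\|$. Applying Lemma 1 six times shows that, uniformly as $\varepsilon_0\to0$,
$$\varrho^{-1}g(X_t)\to g_t,\qquad \varrho^{-2}f(X_t)\to F_{Q^\sharp}(g_t)\qquad(t\le6),\qquad\qquad \varrho^{-2}\Gamma_t\to\gamma_t\quad(t\le5).$$
For small $\varepsilon_0$, property (b) therefore holds for $t\le5$. Also, the sequence $g'_t=\varrho^{-1}\delta^{-6}g(X_t)$ satisfies the initial condition of an $\varepsilon$-orbit.

**Step 3: all later iterations.** Suppose that $g'_5,\dots,g'_t$ is an $\varepsilon$-orbit and that the iterates so far lie within $O(\varrho)$ of $X_\star$. By item 4, $F_{Q^\sharp}$ decreases along this orbit. So $\|g(X_t)\|+\|g(X_{t-1})\|\le C\varrho$, with $C$ independent of $t$. By Lemma 1, $X_{t+1}$ is defined and lies within $C'\varrho$ of $X_\star$, with $C'$ independent of $t$.

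Hence the relative errors in Lemma 1 tend to zero with $\varepsilon_0$, uniformly in $t$. Together with item 3 and $\|h_t\|\le2s_t$, this shows that $g'_{t+1}$ extends the $\varepsilon$-orbit. By induction the whole sequence is an $\varepsilon$-orbit.

Item 4 has margins that do not depend on $t$. For small $\varepsilon_0$, Lemma 1 turns it into (b) for $t\ge6$ and into (c). In particular no restart occurs, so the sequence is the one produced by Algorithm 1.

**Step 4: the remaining properties.** Property (a) follows from item 1 by continuity. For (d), use Kantorovich's bound for steepest descent [9]: if $Q$ is positive definite with condition number $\kappa_Q$, then
$$F_Q(S_Q(g))\le\Big(\frac{\kappa_Q-1}{\kappa_Q+1}\Big)^2F_Q(g)\qquad\text{for all }g .$$
Apply Lemma 1 with $\eta=0$ and $X^-=X$. For small $\varepsilon_0$, the RGrad iterates stay within $O(\varrho)$ of $X_\star$ and satisfy (d). ∎

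## Appendix G Proofs in Sect. 6

### G.1 Proofs of Corollaries 1–3

The conditions (5) are open. For given $(\mathcal A^\sharp,X^\sharp)$, they hold with $X_0=\mathcal R_{X^\sharp}(\varrho E^\sharp)$ and small $\varrho>0$. For the first two corollaries it therefore suffices to realize $Q^\sharp$ as a tangent Hessian.

*Corollary 1.* Take $d=5$, $\mathcal A^\sharp=(Q^\sharp)^{1/2}$ and any $X^\sharp\ne0$.

*Corollary 2.* Let $\lambda_1,\dots,\lambda_4$ be the eigenvalues of $\Lambda$. Their sum is less than $8/\kappa<1$. Choose a unit vector $\mathbf v\in\mathbb R^{n_2}$ supported on the first five coordinates, with $\mathbf v_i^2=\lambda_i$ for $i\le4$. With standard basis vectors $\mathbf e_j$, put
$$X^\sharp=\mathbf e_5\mathbf v^\top+\sum_{j=6}^{r+4}\mathbf e_j\mathbf e_j^\top .$$
If $Z$ is tangent at $X^\sharp$, each of its first four rows lies in the row space of $X^\sharp$. The first five entries of such a row are thus a multiple of those of $\mathbf v$. It follows that
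$$\|\mathcal A(Z)\|^2=\|Z\|^2-\sum_{i=1}^4(1-\lambda_i)\langle Z,\mathbf e_i\mathbf v^\top\rangle^2 .$$
The matrices $\mathbf e_i\mathbf v^\top$ are orthonormal tangent vectors. So the tangent Hessian has eigenvalues $\lambda_1,\dots,\lambda_4,1,\dots,1$, and it equals $Q^\sharp$ in a suitable orthonormal basis.

*Corollary 3.* Take any $X^\sharp\in\mathbb M_r$ of norm one. It lies in its own tangent space. Identify that space isometrically with $\mathbb R^d$ so that $X^\sharp$ becomes $\mathbf e_d$. Since $d\ge6$, we have $Q^\sharp\mathbf e_d=\mathbf e_d$ and $e^\sharp\perp\mathbf e_d$. For small $\varrho\ge0$, define
$$\mathcal A_\varrho=\big(Q^\sharp+\varrho\,e^\sharp\mathbf e_d^\top+\varrho\,\mathbf e_d(e^\sharp)^\top\big)^{1/2}P_{X^\sharp},$$
padded with $m-d$ zero measurements, and put $\mathcal A^\sharp=\mathcal A_0$.

Then $\mathcal A_\varrho^*\mathcal A_\varrho(X^\sharp)=X^\sharp+\varrho E^\sharp$. Since $E^\sharp$ is tangent, the truncated SVD of this matrix is $X^\sharp+\varrho E^\sharp+O(\varrho^2)$. So (5) holds for $(\mathcal A_\varrho,X^\sharp)$ with spectral initialization when $\varrho>0$ is small. The map $\mathcal P_r$ is continuous near $X^\sharp$, so (5) also holds for all nearby pairs $(\mathcal A,X_\star)$. ∎

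### G.2 Proof of Proposition 4

Normalize $\lambda_{\max}=1$, and put $\kappa=1/\lambda_{\min}$. The definitions (2) and (9) make sense for every $\kappa>1$. We have $\mu<\mu_\circ$, because
$$(3\kappa+1)(1-\rho_\circ^2)=4+\frac{3\rho_\circ^2}{1+2\rho_\circ}-\rho_\circ^2>4 .$$

Put $c=1-\mu\lambda_{\min}\in(\rho_\circ^2,1)$, and apply Lemma 2 with $1+\omega^2=1/c$. The component of $g_t$ in the lowest eigenspace is $p_t$ times a fixed unit vector, where $p_t$ is a nonzero real solution of the recurrence in that lemma. The real and imaginary parts of $\hat\xi_t$ are independent solutions, since $\hat v_t\to i\omega$. So $p_t=\operatorname{Re}(A\hat\xi_t)$ for some $A\ne0$. Write $A\hat\xi_t=R_te^{i\varphi_t}$. Then $R_t^{1/t}\to\sqrt c$.

For any other eigenvalue $\lambda'$, put $c'=1-\mu\lambda'$. The limiting characteristic polynomial is $x^2-2c'x+c'$.

- If $c'\ge0$, its roots have modulus $\sqrt{c'}<\sqrt c$.
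- If $c'<0$, the larger modulus $x$ satisfies $\frac{x^2}{1+2x}=|c'|<\mu_\circ-1=\frac{\rho_\circ^2}{1+2\rho_\circ}$, so $x<\rho_\circ<\sqrt c$.

All other components are therefore $o(R_t)$, and
$$c\,\lambda_{\min}\gamma_{t-1}=p_t(p_t-p_{t-1})+o(R_t^2)=R_t^2\Big(\frac\omega2\sin2\varphi_t+o(1)\Big).$$
The increments of $2\varphi_t$ tend to $-2\arctan\omega\in(-\pi,0)$. Hence $\limsup_t\sin2\varphi_t>0$, and $\gamma_t>0$ for infinitely many $t$. ∎

## References

1. P.-A. Absil, J. Malick: Projection-like retractions on matrix manifolds. SIAM J. Optim. 22, 135–158 (2012)
2. H. Akaike: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Statist. Math. 11, 1–16 (1959)
3. C. Bao, L. Chen, J. Li, Z. Shen: Accelerated gradient methods with gradient restart: global linear convergence. arXiv:2401.07672
4. C. Bao, L. Chen, J. Li, D. Sun: On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546
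5. B. Goujaud, A. Taylor, A. Dieuleveut: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
6. O. Hinder, M. Lubin: A generic adaptive restart scheme with applications to saddle point algorithms. arXiv:2006.08484
7. L. Lessard, B. Recht, A. Packard: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
8. H. Li, Z. Peng, C. Pan, D. Zhao: Fast gradient method for low-rank matrix estimation. arXiv:2211.16236
9. D. G. Luenberger, Y. Ye: Linear and Nonlinear Programming, 5th edn. Springer (2021)
10. W. M. Moursi, V. Pavlovic, S. A. Vavasis: Accelerated gradient descent: a guaranteed bound for a heuristic restart strategy. arXiv:2310.07674
11. Y. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, 372–376 (1983)
12. B. O'Donoghue, E. Candès: Adaptive restart for accelerated gradient schemes. Found. Comput. Math. 15, 715–732 (2015)
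13. S. Pokutta, B. Stellato: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125
14. W. Su, S. Boyd, E. Candès: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153), 1–43 (2016)
15. B. Vandereycken: Low-rank matrix completion by Riemannian optimization. SIAM J. Optim. 23, 1214–1236 (2013)
16. K. Wei, J.-F. Cai, T. F. Chan, S. Leung: Guarantees of Riemannian optimization for low rank matrix recovery. arXiv:1511.01562
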